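# Sharp Limits on Support Recovery with Random Expander Matrices at Every Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Random binary matrices with $d$ ones per column are a standard choice for linear sketching. Scarlett and Cevher found the number of measurements $n$ that they require for recovering the support of a $k$-sparse vector $\beta\in\mathbb R^p$ in Gaussian noise, assuming that $k$, $d/n$ and the noise level are constants. They left growing $k$ open. We determine the threshold, with its exact constant and a strong converse, for every $k=o(p)$, every noise level and every $d\to\infty$ with $d\le n/2$, when the non-zero entries lie in a fixed finite alphabet. It is the larger of a mutual information term and a second term that is invisible at fixed $k$. For each fixed $d\ge2$ we show that this formula fails, and we find the correct phase diagram for binary signals of polynomial sparsity.

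## 1 Introduction

A linear sketch summarizes a $k$-sparse vector $\beta\in\mathbb R^p$ by $n$ noisy measurements
$$\mathbf Y=\mathbf X\beta+\mathbf Z. \tag{1}$$
In tasks such as finding heavy hitters or decoding pooled tests, one wants the support $S=\{j:\beta_j\ne0\}$. Adjacency matrices of expanders are attractive choices of $\mathbf X$, since they are cheap to store and update [4].

Scarlett and Cevher [1], building on [2, 3], obtained a sharp support recovery threshold for the usual random expander construction. Their theorem keeps the sparsity, the matrix density and the noise level constant. Two steps of its proof break down when $k$ grows. Chebyshev's inequality cannot support a union bound over $2^k$ subsets. Moreover, the change of measure to an i.i.d. matrix costs $(n+1)^k$, whose logarithm is as large as the main term when $k$ is polynomial in $p$.

This paper lets all three parameters scale. Our main tool is an exponential bound on the lower tail of the information density, uniform in the sparsity, density and noise level. We also treat fixed column weights, where partially overlapping columns create a further obstruction to recovery.

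Related results for growing $k$ concern other channels or other matrices. Exact thresholds for noisy Boolean group testing with near-constant column weights appear in [5, 6], and threshold group testing is studied in [7]. For noiseless additive tests with dense pools and $k=p^\theta$, the threshold is $2k\log(p/k)/\log k$ [8]. With Gaussian noise and Bernoulli$(1/2)$ entries, Li et al. [9] give bounds that match up to constant factors. For sparse Gaussian matrices at diverging signal-to-noise ratio (SNR), Chaabouni and Gamarnik [10] prove approximate recovery at the known lower bound for exact recovery. The boundary $\sqrt{2\log p}+\sqrt{2\log k}$ behind our second term is familiar from Gaussian variable selection [11, 12]. We know of no earlier sharp threshold for the ensemble of [1] in Gaussian noise with growing $k$.

We borrow information density thresholding from [1, 2], the separate treatment of large and small errors from [5], and the use of a pilot estimate followed by coordinatewise thresholding from [12].

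**Notation.** Logarithms are natural, $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. We write $\mathbf X_j$ for column $j$, and $\phi$ for the centered Gaussian density with covariance $\sigma^2\mathbf I$ in any dimension. Positive constants $c,C$ may change between lines, and depend only on the alphabet and on fixed accuracy parameters. The symbol $\asymp$ denotes equality up to such constants, and "w.h.p." means with probability tending to one as $p\to\infty$.

### 1.1 Random Expander Matrices

The columns of $\mathbf X$ are the indicators of independent, uniformly random $d$-subsets $\mathcal N_1,\dots,\mathcal N_p$ of $[n]$. As in [1], we assume $\rho:=d/n\le1/2$. The centered column $\tilde{\mathbf X}_j=\mathbf X_j-\rho\mathbf 1$ has squared norm $\bar d:=d(1-\rho)$.

We will use Hoeffding's comparison [13]: for all real $u_1,\dots,u_n$,
$$\mathbb E\exp\Big(\sum_{i\in\mathcal N_j}u_i\Big)\le\Big(\frac1n\sum_{i=1}^ne^{u_i}\Big)^d. \tag{2}$$

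### 1.2 Problem Statement

Fix a finite set $\mathcal A\subset\mathbb R\setminus\{0\}$. Let $b\in\mathcal A^k$ have $k_a$ entries equal to $a$. The signal $\beta$ is a uniformly random rearrangement of $(b,0,\dots,0)\in\mathbb R^p$, the noise is $\mathbf Z\sim N(\mathbf 0,\sigma^2\mathbf I)$, and $\beta,\mathbf X,\mathbf Z$ are independent. A decoder knows the parameters, observes $(\mathbf X,\mathbf Y)$ and outputs $\hat S$. Its error probability is $P_{\rm e}=\mathbb P[\hat S\ne S]$.

### 1.3 Information Measures and Properties

For $g\in\mathbb R^m$ and $\sigma>0$, consider the single measurement $Y=U+Z$, where $U=\sum_jg_jX_j$, the $X_j$ are i.i.d. Bernoulli$(\rho)$, and $Z\sim N(0,\sigma^2)$. Let $Q_g$ be the density of $Y$, and set
$$\imath_g=\log\frac{\phi(Z)}{Q_g(Y)},\qquad I_g=\mathbb E\,\imath_g=I(U;Y).$$
For $\sigma=0$ we set $I_g=H(U)$. For $T\subseteq[k]$ we write $I_T=I_{b_T}$.

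Adding an independent variable cannot decrease entropy, so deleting coordinates of $g$ cannot increase $I_g$. We also have the standard bounds
$$I_g\le\frac12\log\Big(1+\frac{\rho(1-\rho)\|g\|^2}{\sigma^2}\Big),\qquad I_T\le|\mathcal A|\log(|T|+1). \tag{3}$$

Omitting a few rows reduces the cost of the change of measure to a constant per column. Bounds of this type are classical in sampling theory; see [14].

**Lemma 1.** *Let $0<\epsilon<1$ and $n'=\lfloor(1-\epsilon)n\rfloor$. The law of the first $n'$ entries of a column is at most $C$ times the i.i.d. Bernoulli$(\rho)$ law, where $C$ depends only on $\epsilon$.*

*Proof.* At a vector of weight $t$, the ratio of the two laws is $\mathbb P[\mathrm{Bin}(n-n',\rho)=d-t]/\mathbb P[\mathrm{Bin}(n,\rho)=d]$. By Stirling's formula, the numerator is $O(1/\sqrt{\epsilon d})$ and the denominator is $\Omega(1/\sqrt d)$. □

## 2 Main Results

### 2.1 Growing Column Weight

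Define
$$n_1=\max_{\emptyset\ne T\subseteq[k]}\frac{|T|\log(p/k)}{I_T},\qquad n_2=\max_{a:\,k_a\ge1}\frac{2\sigma^2\big(\sqrt{\log p}+\sqrt{\log k_a}\big)^2}{\rho(1-\rho)a^2}.$$

**Theorem 1.** *Fix $\mathcal A$ and $\eta\in(0,1)$. Let $k$, $b\in\mathcal A^k$, $\sigma\ge0$, $n$ and $d\le n/2$ depend arbitrarily on $p$, subject to $k=o(p)$ and $d\to\infty$. Some decoder has $P_{\rm e}\to0$ if*
$$n\ge(1+\eta)\max\{n_1,n_2\}\qquad\text{(Achievability)}.$$
*Every decoder has $P_{\rm e}\to1$ if*
$$n\le(1-\eta)\max\{n_1,n_2\}\qquad\text{(Converse)}.$$

*Proof.* See Section 4. □

**Remark 1.** If $\log k=o(\log p)$, then (3) with $|T|=1$ gives $n_2\le(1+o(1))n_1$. Thus fixing $k,b,\sigma,\rho$ recovers the threshold of [1, Theorem 1].

### 2.2 Dense and Sparse Asymptotics

Take $b=(1,\dots,1)$. By data processing, the increments of $I_T$ decrease with $|T|$. Hence $n_1=k\log(p/k)/I$, where $I=I(N;N+Z)$ and $N\sim\mathrm{Bin}(k,\rho)$.

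- If $k\rho/(1+\sigma^2)\to\infty$, then $I=\frac12\log\frac{k\rho}{1+\sigma^2}+O(1)$.
- If $k\rho\to\infty$ and $k\rho(1-\rho)/\sigma^2\to\Gamma\in(0,\infty)$, then $I\to\frac12\log(1+\Gamma)$, the value for Gaussian measurements at SNR $\Gamma$.
- If $k\rho\to\nu\in(0,\infty)$ and $\sigma$ is fixed, then $I$ tends to its value $I_{\rm Poi}$ for $N\sim\mathrm{Poisson}(\nu)$.
- If $k\rho\to0$ and $\sigma\to0$, then $I\sim k\rho\min\{1/(2\sigma^2),\log(1/(k\rho))\}$.

The middle two statements follow from the central and Poisson limit theorems. In the other two, the upper bounds come from (3) and $I\le H(N)$. The lower bounds come from (10), and from (9) with the event $\{Y\ge1-\xi\}$ for small $\xi$.

### 2.3 Fixed Column Weight

Now fix $d\ge2$ and $b=(1,\dots,1)$, and let
$$k=p^{\theta+o(1)},\qquad n=p^{\alpha+o(1)},\qquad \frac1{2\sigma^2}=(r+o(1))\log p,$$
where $\theta\in(0,1)$ and $\alpha,r>0$. Put $\alpha^*=\theta+(1-\theta)/d$. For $\alpha>\alpha^*$, let $r^*$ be the maximum of $(u+v)^2$ over $s\in[d]$, $\lambda\in[0,\theta]$ and $u,v\ge0$ satisfying
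$$su^2\le\theta-\lambda,\qquad s(u^2+v^2)\le1+\theta-2\lambda-(d-s)(\alpha-\lambda). \tag{4}$$

**Theorem 2.** *If $\alpha>\alpha^*$ and $r>r^*$, maximum likelihood decoding has $P_{\rm e}\to0$. If $\alpha<\alpha^*$, or if $\alpha>\alpha^*$ and $r<r^*$, every decoder has $P_{\rm e}\to1$.*

*Proof.* See Appendix D. □

The program (4) describes an exchange of $p^\lambda$ true columns for false ones, each of which has $d-s$ ones in rows of the discarded columns.

## 3 Evaluations and Comparisons

For $b=(1,\dots,1)$, $k=p^{\theta+o(1)}$ with $\theta\in(0,1)$, $\rho\sim\nu/k$ and fixed $\sigma>0$, the threshold of Theorem 1 is asymptotic to
$$k\log p\cdot\max\Big\{\frac{1-\theta}{I_{\rm Poi}},\ \frac{2\sigma^2(1+\sqrt\theta)^2}{\nu}\Big\}.$$
The ratio of the second term to the first diverges as $\theta\to1$. Thus the mutual information term alone can be too small by an arbitrarily large factor.

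At fixed $d$, the last case of Section 2.2 gives, for $\alpha>\theta$,
$$\frac n{n_1}\to\frac{d\min\{r,\alpha-\theta\}}{1-\theta},\qquad \frac n{n_2}\to\frac{dr}{(1+\sqrt\theta)^2}.$$
For $(d,\theta,\alpha,r)=(2,\,0.25,\,0.64,\,1.16)$, both limits exceed one. However, $(s,\lambda,u,v)=(1,\,0,\,0.5,\,0.6)$ satisfies (4), so $r^*\ge1.21$ and recovery fails.

Such examples exist for every $d\ge2$. For small $\theta$ and $\alpha\downarrow\alpha^*$, the choice $s=1$, $\lambda=0$ gives a lower bound on $\sqrt{r^*}$ tending to
$$\sqrt\theta+\sqrt{(1-(d-1)^2\theta)/d}>(1+\sqrt\theta)/\sqrt d.$$
The hypothesis $d\to\infty$ therefore cannot be dropped from Theorem 1.

## 4 Proofs

We may assume $\sigma>0$. Indeed, for fixed $p$ the vector $\mathbf X\beta$ takes finitely many values, so the optimal error probability and all $I_T$ are continuous at $\sigma=0$. The noiseless case follows by letting $\sigma\to0$ fast enough.

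### 4.1 Preliminary Definitions

Let $\mathcal A_0=\mathcal A\cup\{0\}$, and let $\mathcal D$ be the set of non-zero differences of its elements. Define
$$\Lambda(\nu)=\min\{\sigma^{-2},\log(e+1/\nu)\},\qquad J(m)=\log\big(1+m\rho\,\Lambda(m\rho)\big).$$
The next two lemmas hold uniformly in $n,d,\sigma,m$ and $g\in\mathcal D^m$.

**Lemma 2.** *With $\nu=m\rho$:*

*(a) $I_g\asymp J(m)$.*

*(b) $\mathrm{Var}\,\imath_g\le C$, and $\imath_g\ge I_g-C-Z^2/(2\sigma^2)$.*

*(c) $\mathbb E\,\imath_g^2\le C(I_g+I_g^2+I_g^2/\nu)$.*

*Proof.* See Appendix A. □

For a matrix $\mathbf X$ with $m$ columns from our ensemble, let $\mathbf Q_g$ be the density of $\mathbf Xg+\mathbf Z$, and put
$$\imath^n_g=\log\frac{\phi(\mathbf Z)}{\mathbf Q_g(\mathbf Xg+\mathbf Z)}.$$

**Lemma 3.** *For each $\epsilon\in(0,1)$, we have $\mathbb P[\imath_g^n\le(1-\epsilon)nI_g]\le\exp(Cm-cnI_g)$.*

*Proof.* See Appendix B. □

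### 4.2 Non-asymptotic Bounds

Fix a signal $\beta$ obtained from a rearrangement of $(b,0,\dots,0)$ by erasing $\delta\in\{0,1\}$ non-zero entries. Let $\mathcal B=\{\beta'\in\mathcal A_0^p:\|\beta'\|_0\le k\}$. Let $\mathcal E_m$ be the event that some $\beta'\in\mathcal B$ differs from $\beta$ in exactly $m$ positions of the support of $\beta$ and satisfies $\|\mathbf Y-\mathbf X\beta'\|\le\|\mathbf Z\|$.

**Theorem 3.** *If $n\ge(1+\eta)n_1$, then for $1\le m\le k$,*
$$\mathbb P[\mathcal E_m]\le p^\delta\exp\big(Cm\log(ek/m)-cnJ(m)\big).$$

*Proof.* Write $\beta'=\beta-g+f$, with $g$ supported inside the support of $\beta$ and $f$ outside it. There are at most $\binom km|\mathcal D|^m$ choices of $g$. Fix one, and identify it with its non-zero part.

Suppose that $\beta'$ vanishes at $\ell\le m$ positions of the true support. There $g$ agrees with $\beta$, so monotonicity of $I_g$ gives $nI_g\ge(1+\eta)\ell\log(p/k)$. As $\|f\|_0\le\ell+\delta$, the number of choices of $f$ is at most
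$$(Cp)^\delta(Cp/\ell)^\ell\le p^\delta\exp\Big(Cm\log\frac{ek}m+\frac{nI_g}{1+\eta}\Big),$$
where $(Cp/\ell)^\ell=1$ for $\ell=0$.

Choose $\epsilon$ with $1-\epsilon>1/(1+\eta)$. Outside the event of Lemma 3, which does not involve $f$, the inequality $\|\mathbf Y-\mathbf X\beta'\|\le\|\mathbf Z\|$ implies
$$\frac{\phi(\mathbf Xg+\mathbf Z-\mathbf Xf)}{\mathbf Q_g(\mathbf Xg+\mathbf Z)}\ge e^{(1-\epsilon)nI_g}.$$
The left side has mean one, because $\mathbf Xf$ is independent of $\mathbf Xg+\mathbf Z$. Apply Markov's inequality, sum over $f$ and $g$, and use Lemma 2(a). □

For the converse, fix $T\subseteq[k]$ of size $\ell\ge1$. Let $F_T=\sum_{i=1}^n\log[\phi(Z_i)/Q_{b_T}(Y_i)]$, where $\mathbf Y$ is generated by the entries $b_T$ alone. Each summand has the law of $\imath_{b_T}$. The following is a form of [1, Theorem 4].

**Theorem 4.** *For every decoder and every $t$,*
$$1-P_{\rm e}\le\mathbb P[F_T>t]+e^t\Big/\binom{p-k+\ell}{\ell}.$$

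*Proof.* Reveal the position of each entry of $b$ outside $T$, and subtract these entries' contribution. On $\{F_T\le t\}$, the joint law is at most $e^t$ times the law in which $\mathbf Y$ has i.i.d. $Q_{b_T}$ entries, independent of the matrix and signal. Under that law the decoder is guessing among $\binom{p-k+\ell}\ell$ equally likely sets. □

### 4.3 Simplification of Theorem 3

**Lemma 4.** *Suppose that $k=o(p)$, $d\to\infty$, $d/\sigma^2\to\infty$ and $n\ge(1+\eta)n_1$. There are a constant $K$ and a sequence $\gamma_p\to\infty$ such that, for large $p$,*
$$\mathbb P[\mathcal E_m]\le p^\delta e^{-\gamma_pm}\quad\text{whenever}\quad K\log(ek/m)\le d/\sigma^2.$$

*Proof.* Put $x=k/m$, $\nu=k\rho$ and $\Lambda=\Lambda(m\rho)$. By Theorem 3, it suffices to find $\gamma'_p\to\infty$ such that, for all $m$,
$$nJ(m)/m\ge\min\{\gamma'_p\log(ex),\ d/(2\sigma^2)\}. \tag{5}$$
Taking $T=[k]$ in $n_1$ gives $nJ(k)\ge ck\log(p/k)$. Since $\Lambda(\cdot)$ is non-increasing, $J(k)\le J(m)+\log x$.

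If $m\rho\Lambda\ge1$, then $J(m)\ge\log2$, so $J(k)\le CJ(m)\log(ex)$. Hence
$$\frac{nJ(m)}m\ge\frac{cx\log(p/k)}{\log(ex)}\ge c\log(p/k)\log(ex).$$

If $m\rho\Lambda<1$, then $nJ(m)/m\ge d\Lambda/2$. This proves (5) when $\Lambda=\sigma^{-2}$. Otherwise $\Lambda=\log(e+x/\nu)$, and so $\log(ex)\le\Lambda\,(2+\log(1+\nu))$. It remains to check that $d/(2+\log(1+\nu))\to\infty$. For $\nu\le1$ this ratio is at least $d/3$. For $\nu>1$ we have $d=\nu n/k\ge c\nu\log(p/k)/\log(1+\nu)$, so the ratio is at least $c\log(p/k)$. □

### 4.4 Bounding the Variance

The next lemma makes the covariance calculation of [1, Lemma 3] uniform in $k$.

**Lemma 5.** *We have $\mathrm{Var}\,F_T\le2n\,\mathrm{Var}\,\imath_{b_T}$. Consequently, if $k=o(p)$, $d\to\infty$ and*
$$nI_T\le(1-\eta)\,\ell\log(p/\ell), \tag{6}$$
*then every decoder has $P_{\rm e}\to1$.*

*Proof.* Let $f$ be the conditional mean of one summand given its row of $\mathbf X$. Expand $f$ in the orthonormal basis $\chi_A=\prod_{j\in A}(X_j-\rho)/\sqrt{\rho(1-\rho)}$. Columns are independent, and two entries of one column have correlation $-1/(n-1)$. The covariance of two distinct summands is therefore
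$$\sum_{A\ne\emptyset}\hat f(A)^2\Big(\frac{-1}{n-1}\Big)^{|A|}\le\frac{\mathrm{Var}\,\imath_{b_T}}{(n-1)^2}.$$
This gives the first claim.

Let $L=\ell\log(p/\ell)$, which tends to infinity. Under (6), Lemma 2(c) gives
$$\mathrm{Var}\,F_T\le C\big(L+L^2/n+L^2/(\ell d)\big)=o(L^2).$$
Also $\log\binom{p-k+\ell}\ell\ge(1-o(1))L$. Apply Theorem 4 with $t=(1-\eta/2)L$ and Chebyshev's inequality. □

### 4.5 Proof of Theorem 1

**Achievability.** The condition $n\ge n_2$ gives $d/\sigma^2\ge c\log p$, so Lemma 4 applies. We divide the values of $p$ into two classes.

If $d/\sigma^2\ge K\log(ek)$, then $\sum_{m\ge1}\mathbb P[\mathcal E_m]\to0$ for $\delta=0$. A member of $\mathcal B$ that agrees with $\beta$ on $S$ equals $\beta$. Hence least squares over $\mathcal B$ returns $\beta$ w.h.p.

Otherwise $d/\sigma^2\asymp\log p$ and $\log k\asymp\log p$. In this case we reduce the problem to denoising. Put
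$$W_j=\langle\tilde{\mathbf X}_j,\mathbf Z\rangle/\bar d\sim N(0,\sigma^2/\bar d).$$

**Lemma 6.** *Assume the hypotheses of Lemma 4, with $d/\sigma^2\asymp\log k\asymp\log p$. For every $\epsilon>0$ there are statistics $t_j(\mathbf X,\mathbf Y)$ such that w.h.p. $\max_j|t_j-\beta_j-W_j|\le\epsilon$.*

*Proof.* See Appendix C. □

Let $\tau=\sigma\sqrt{2\log p/\bar d}\asymp1$ and $\tau_a=\sigma\sqrt{2\log k_a/\bar d}$. Write $\sqrt{1+\eta}=1+4\eta'$. The condition $n\ge(1+\eta)n_2$ gives $|a|\ge(1+4\eta')\tau+\tau_a$ whenever $k_a\ge1$.

By Gaussian tails and a union bound, w.h.p. $|W_j|\le(1+\eta')\tau$ for all $j\notin S$, and $|W_j|<\tau_a+\eta'\tau$ whenever $\beta_j=a\in\mathcal A$. Apply Lemma 6 with $\epsilon\le\eta'\tau$. Then $\{j:|t_j|>(1+2\eta')\tau\}=S$ w.h.p.

**Converse.** It suffices to argue along subsequences. If $n\le(1-\eta)n_1$, then (6) holds for some $T$. Otherwise there is a value $a$, with $\ell=k_a$, for which
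$$\bar d\,a^2\le2(1-\eta)\sigma^2\big(\sqrt{\log p}+\sqrt{\log\ell}\big)^2. \tag{7}$$
Let $T$ index the entries equal to $a$. If $\log\ell=o(\log p)$, the first bound in (3) gives (6) with $\eta/2$. If $\ell\to\infty$ and $n\le\sqrt\ell$, the second bound in (3) gives (6). We may therefore assume $\ell,n\ge p^\kappa$ for some fixed $\kappa>0$.

Under this assumption $d\log(n/d)/\log p\to\infty$. To see this, fix any $d_0$ and note that the concave function $x\log(n/x)$ attains its minimum on $[d_0,n/2]$ at an endpoint.

Fix $\epsilon>0$. For $j\ne j'$ we have $\langle\tilde{\mathbf X}_j,\tilde{\mathbf X}_{j'}\rangle=|\mathcal N_j\cap\mathcal N_{j'}|-d\rho$, and
$$\mathbb P\big[|\langle\tilde{\mathbf X}_j,\tilde{\mathbf X}_{j'}\rangle|>\epsilon\bar d\big]\le2e^{-cd\log(1/\rho)}.$$
For $\rho$ bounded below, this is Hoeffding's inequality. For small $\rho$, only an upward deviation is possible, and it has probability at most $2^d(2\rho)^{\epsilon d/2}$. Thus w.h.p. all these inner products are at most $\epsilon\bar d$ in magnitude. Condition on such an $\mathbf X$.

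By Slepian's inequality [15], the maximum of $N$ jointly Gaussian standard variables with correlations at most $\epsilon$ stochastically dominates $\sqrt\epsilon\,G_0+\sqrt{1-\epsilon}\max_{1\le i\le N}G_i$, where the $G_i$ are i.i.d. standard Gaussians. Hence w.h.p. there are $j$ with $\beta_j=a$ and $j'\notin S$ such that
$$\operatorname{sgn}(a)(W_{j'}-W_j)\ge(1-\epsilon)\frac{\sigma}{\sqrt{\bar d}}\big(\sqrt{2\log p}+\sqrt{2\log\ell}\big)>(1+\epsilon)|a|.$$
The last step uses (7), with $\epsilon$ small. It follows that
$$2a\langle\mathbf Z,\mathbf X_{j'}-\mathbf X_j\rangle>2(1+\epsilon)a^2\bar d\ge a^2\|\mathbf X_{j'}-\mathbf X_j\|^2,$$
so moving the value $a$ from $j$ to $j'$ strictly increases the likelihood.

Now reveal all non-zero entries of $\beta$ that differ from $a$. Maximum likelihood is optimal for the remaining problem, and we have shown that it fails w.h.p. □

## 5 Conclusion

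We have found the support recovery threshold of random expander matrices for all sublinear sparsities, all noise levels and all diverging column weights. For fixed column weight, we have found the phase diagram for binary signals. Our decoders use exhaustive search, so efficient decoding at these limits remains open. We have also not treated growing alphabets, or unequal amplitudes at fixed column weight.

## A Proof of Lemma 2

Write $I=I_g$, $\imath=\imath_g$, $Q=Q_g$ and $\Lambda=\Lambda(\nu)$. Grouping equal coefficients gives $U=\sum_aaN_a$, with $q\le|\mathcal D|$ independent binomials $N_a$ whose means $\nu_a>0$ sum to $\nu$.

**Part (a).** If $\Lambda=\sigma^{-2}$, the upper bound follows from (3). Otherwise it follows from $I\le\sum_aH(N_a)$ and the geometric maximum entropy bound
$$H(N_a)\le\log(1+\nu_a)+\nu_a\log(1+1/\nu_a), \tag{8}$$
whose right side increases with $\nu_a$.

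For the lower bound, keep only the most frequent coefficient $a$. This does not increase $I$, and changes $J$ by at most a constant factor. So assume $U=aN$, and let $P_1$ be the law of $Y$ given $X_1=1$. Independence of the inputs and data processing give, for every event $E$,
$$I\ge\sum_jI(X_j;Y)\ge\nu D(P_1\|Q)\ge\nu\Big(P_1(E)\log\frac1{Q(E)}-\log2\Big). \tag{9}$$
For $E=\{Y/a\ge1/2\}$ we have $P_1(E)\ge1/2$ and $Q(E)\le\nu+e^{-a^2/(8\sigma^2)}$. Hence $I\ge\nu(c\Lambda-C)$, which suffices when $\Lambda$ exceeds a large constant.

If $\Lambda$ is below that constant, then $\nu\Lambda\asymp x:=\nu/(1+\sigma^2)$. The means of $P_1$ and $Q$ differ by $(1-\rho)a$, and their variances are at most $\sigma^2+a^2\nu$. Cauchy–Schwarz applied to $\int(y-\mathbb EY)(P_1-Q)$ yields
$$D(P_1\|Q)\ge\int(\sqrt{P_1}-\sqrt Q)^2\ge\frac c{1+\sigma^2+\nu},$$
so $I\ge cx/(1+x)$. An argument in the style of [16] also gives
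$$I=H(N)-H(N|Y)\ge H(N)-H(\lfloor Z/a\rfloor)\ge\tfrac12\log x-C. \tag{10}$$
Together these two bounds show $I\ge c\log(1+x)$.

**Part (b).** We use the bounded doubling of generalized arithmetic progressions, a standard idea in additive combinatorics [17]. Let $s_a=\lceil\sqrt{\nu_a}\rceil$. For integers $t\ge1$, define
$$\mathcal R_t=\{(w,z)\in\mathbb Z^q\times\mathbb R:\ |w_a|\le ts_a\text{ for all }a,\ |z|\le t\sigma\}.$$
Let $\pi(w,z)=\sum_aaw_a+z$, and let $V$ be the Lebesgue measure of $\pi(\mathcal R_1)$. The box $\mathcal R_t$ is covered by $t^{q+1}$ translates of $\mathcal R_1$, so $\pi(\mathcal R_t)$ has measure at most $t^{q+1}V$.

Let $u_t$ be the density of the image under $\pi$ of a uniform point of $\mathcal R_t$. Since $\mathcal R_1+\mathcal R_1\subseteq\mathcal R_2$, we have $u_2(y+y')\ge2^{-q-1}u_1(y)$ for all $y'\in\pi(\mathcal R_1)$. Integrating over $y'$ gives $u_1\le2^{q+1}/V$.

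The density of $((N_a),Z)$ is a product of unimodal factors, whose maxima are at most $C/s_a$ and $C/\sigma$. Tile the space by translates of $\mathcal R_1$, and bound this density on each tile by its supremum there. By unimodality, the result is a combination of uniform densities on tiles with total weight at most $C$. Therefore
$$\sup Q\le C/V. \tag{11}$$

In the other direction, let $t(y)$ be the least $t$ with $y\in\sum_aa\lfloor\nu_a\rfloor+\pi(\mathcal R_t)$. Chebyshev's inequality gives $\mathbb P[t(Y)>t]\le C/t^2$. The function $f(y)=t(y)^{-q-3}/(2V)$ has integral at most one, so $\mathbb P[\log(f(Y)/Q(Y))>s]\le e^{-s}$. Now
$$-\log\big(VQ(Y)\big)=\log2+(q+3)\log t(Y)+\log\frac{f(Y)}{Q(Y)}.$$
The positive part of this variable has bounded second moment, and its negative part is bounded by (11). Thus $\mathrm{Var}\log Q(Y)\le C$, and $Y$ has differential entropy $h(Y)=\log V+O(1)$. Both claims follow from (11) and the identity
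$$\imath-I=-\log Q(Y)-h(Y)+\tfrac12-Z^2/(2\sigma^2).$$

**Part (c).** If $\nu\Lambda\ge1$, then $I\ge c$ and (b) suffices. Assume $\nu\Lambda<1$, so that $I\asymp\nu\Lambda$. Since $\mathbb Ee^{-\imath}=1$,
$$\mathbb E(\imath^-)^2\le2\,\mathbb E[e^{-\imath}-1+\imath]=2I.$$

If $\Lambda=\sigma^{-2}$, put $\tilde U=U-\mathbb EU$. Jensen's inequality in the mixture defining $Q$ gives $\imath\le(\tilde U^2+2\tilde UZ+\mathrm{Var}\,U)/(2\sigma^2)$. As $\mathbb E\tilde U^4\le C(\nu+\nu^2)$, we get
$$\mathbb E(\imath^+)^2\le C(\nu\Lambda+\nu^2\Lambda^2+\nu\Lambda^2),$$
as required.

Otherwise $\nu<1$ and $\Lambda=\log(e+1/\nu)$. Keeping one term of the mixture, and using $\mathbb P[N_a=t]\ge(\nu_a/t)^te^{-2\nu_a}$ on the support of $N_a$, gives
$$\imath\le\sum_a\big(N_a\log(N_a/\nu_a)+2\nu_a\big).$$
Since $\mathbb EN_a^4\le C\nu_a$, we obtain $\mathbb E(\imath^+)^2\le C\sum_a\nu_a\log^2(e/\nu_a)\le C\nu\Lambda^2$. □

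## B Proof of Lemma 3

Write $I=I_g$, $\nu=m\rho$ and $\Lambda=\Lambda(\nu)$. We prove the bound with $5\epsilon$ in place of $\epsilon$. We may assume $n\ge1/\epsilon$, since otherwise $nI\le Cm$ and the claim is trivial.

Let $\bar{\mathbb E}$ denote expectation when $\mathbf X$ and $\mathbf Y$ are independent with their true marginals. Every function $F(\mathbf X,\mathbf Y)$ satisfies $\mathbb Ee^{F-\imath^n_g}=\bar{\mathbb E}e^F$. By Markov's inequality, it therefore suffices to find $F$ with
$$\mathbb P[F<(1-3\epsilon)nI]\le e^{Cm-cnI},\qquad\bar{\mathbb E}e^F\le e^{Cm+\epsilon nI}. \tag{12}$$
Let $\Lambda_0$ be a large constant, chosen in the second case below.

**Case $\Lambda\le\Lambda_0$.** With $n'$ as in Lemma 1, take
$$F=\sum_{i\le n'}\log\frac{\phi(Y_i-(\mathbf Xg)_i)}{Q_g(Y_i)}.$$
At the cost of a factor $C^m$ in each bound, we may treat the entries of $\mathbf X$ as i.i.d. Then $\bar{\mathbb E}e^F=1$, and under the true channel $F$ is a sum of $n'\ge(1-2\epsilon)n$ independent copies of $\imath=\imath_g$. Chernoff's bound gives (12) once we show
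$$\log\mathbb Ee^{-t\imath}\le-tI+Ct^2I\qquad(0\le t\le1/2). \tag{13}$$

For $I\ge1$, put $W=\imath-I$ and use $e^{-tW}\le1-tW+t^2W^2e^{W^-/2}$. Lemma 2(b) gives $\mathbb E[W^2e^{W^-/2}]\le C$, which proves (13).

For $I<1$, use $e^{-tx}\le1-tx+t^2(x^2+e^{-x}-1+x)$ to get $\mathbb Ee^{-t\imath}\le1-tI+t^2(\mathbb E\imath^2+I)$. Since $I\le C\nu\Lambda_0$, Lemma 2(c) gives $\mathbb E\imath^2\le CI$, and (13) follows again.

**Case $\Lambda>\Lambda_0$.** Here $\nu$ is small and $nI\asymp md\Lambda$. Put $w_j=\min\{g_j^2/(2\sigma^2),\log(1/\nu)\}\asymp\Lambda$. Independence gives $I\le\sum_aI(N_a;aN_a+Z)$. Bounding each term by (3) or (8), and using $\sum_a\nu_a\log(\nu/\nu_a)\le\nu\log|\mathcal D|$, we get
$$nI\le d\sum_jw_j+O(md)\le(1+\epsilon)d\sum_jw_j \tag{14}$$
for large $\Lambda_0$. Take
$$F=\sum_j\sum_{i\in\mathcal N_j}f_j(Y_i),\qquad f_j(y)=\min\Big\{\frac{(g_jy-g_j^2/2)^+}{\sigma^2},\ \log\frac1\nu\Big\}.$$

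We have $e^{f_j}\le1/\nu$ and $\mathbb Ee^{f_j(Z)}\le2$. Also $Y_i=Z_i$ outside at most $\nu n$ rows. Hence (2) gives
$$\bar{\mathbb E}e^F\le\mathbb E\prod_j\Big(1+\frac1n\sum_ie^{f_j(Z_i)}\Big)^d\le\prod_i\mathbb E\exp\Big(\rho\sum_je^{f_j(Z_i)}\Big)\le e^{4md}.$$
The last step holds because each exponent lies in $[0,1]$ and has mean at most $2\nu$. For large $\Lambda_0$ we have $4md\le\epsilon nI$, which gives the second bound in (12).

For the first bound, fix a small $\xi>0$ and place the $md$ ones sequentially. Each lands in an occupied row with conditional probability at most $2\nu$. So more than $\xi md$ such collisions occur with probability at most $2^{md}(2\nu)^{\xi md}$. Likewise, more than $\xi md$ occupied rows have $|Z_i|>\xi$ with probability at most $2^{md}(2e^{-\xi^2/(2\sigma^2)})^{\xi md}$. For $\Lambda_0$ large in terms of $\xi$, both probabilities are at most $e^{-cmd\Lambda}$.

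Outside these events, all but $3\xi md$ of the ones are alone in a row with $|Z_i|\le\xi$. Such a one in column $j$ contributes at least $(1-O(\xi))w_j$ to $F$. The other contributions are non-negative and the $w_j$ are comparable, so $F\ge(1-O(\xi))d\sum_jw_j$, with implied constants depending only on $\mathcal A$. Choosing $\xi$ and then $\Lambda_0$, and using (14), proves (12). □

## C Proof of Lemma 6

**The statistics.** Let $\hat\beta^{(j)}$ minimize $\|\mathbf Y-\mathbf X\beta'\|$ over $\beta'\in\mathcal B$ with $\beta'_j=0$, breaking ties in a fixed order. It depends only on $\mathbf Y$ and the columns other than $j$. Let $\mathbf R=\mathbf Y-\mathbf X\hat\beta^{(j)}$, and let a bar over a vector denote the average of its entries. For a small constant $\xi$, put $M=\xi d$ and let $\psi$ clip a number to $[-M,M]$. Define
$$t_j=\frac1{\bar d}\sum_{i\in\mathcal N_j}\psi(R_i-\bar R).$$

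Fix $\beta$ and $j$. We show that $|t_j-\beta_j-W_j|>\epsilon$ has probability $o(1/p)$, uniformly in both. Let $\beta^{(j)}$ be $\beta$ with entry $j$ erased, and let $\mathbb P_0$ be the law of $(\mathbf X,\mathbf Y)$ when the signal is $\beta^{(j)}$. Put
$$h=\beta^{(j)}-\hat\beta^{(j)},\qquad \mathbf e=\mathbf Xh,\qquad \tilde e_i=e_i-\bar e.$$
Under $\mathbb P_0$, the vector $\mathbf e$ is independent of $\mathcal N_j$.

**The residual is small under $\mathbb P_0$.** Call a probability negligible if it decays faster than every power of $p$. Choose $\kappa>0$ with $k\ge p^{2\kappa}$ and $K\log(ep^\kappa)\le d/\sigma^2$ for large $p$. Set $m_0=kp^{-\kappa}\ge p^\kappa$. By Lemma 4, $\sum_{m\ge m_0}\mathbb P_0[\mathcal E_m]$ is negligible. Outside these events, $\|h\|_0\le2m_0+1$.

For fixed $\mathbf X$ and $h$, the event $\|\mathbf Xh+\mathbf Z\|\le\|\mathbf Z\|$ has probability at most $e^{-\|\mathbf Xh\|^2/(8\sigma^2)}$. A union bound over at most $(Cp)^{3m_0}$ vectors shows that $\|\mathbf e\|^2\le C\sigma^2m_0\log p\le Cm_0d$, except with negligible probability. Since $n\ge n_1\ge ck/\log k$ by (3), on this event we have, for large $p$,
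$$\frac1n\sum_i\tilde e_i^2\le dp^{-\kappa/2}. \tag{15}$$

**Its effect on column $j$.** Define $u_i^\pm=\pm\tilde e_i$ if $|\tilde e_i|\le M/2$, and $u_i^\pm=2M$ otherwise. Then
$$u_i^\pm\le\pm\tilde e_i+10\tilde e_i^2/M,\qquad|u_i^\pm|\le\min\{4|\tilde e_i|,2M\}.$$
Let $L=(\kappa/8)\log p$, and condition on $\mathbf e$ satisfying (15). Using (2), $\sum_i\tilde e_i=0$ and $e^x\le1+x+x^2e^{|x|}$, we obtain for large $p$
$$\mathbb E_0\exp\Big(\frac LM\sum_{i\in\mathcal N_j}u_i^\pm\Big)\le\exp\big((10L+16L^2e^{2L})\,\xi^{-2}p^{-\kappa/2}\big)\le2.$$
Let $E$ be the event that $\sum_{i\in\mathcal N_j}u_i^\pm>\epsilon\bar d$ for either sign. By Markov's inequality, $\mathbb P_0[E]\le5p^{-\kappa\epsilon/(16\xi)}$ for large $p$.

**Transfer to the true law.** For our fixed $\beta$, the event $E$ is determined by $(\mathbf X,\mathbf Y)$. Moreover,
$$\mathbb E_0\big[({\rm d}\mathbb P/{\rm d}\mathbb P_0)^2\big]=e^{\beta_j^2d/\sigma^2}\le p^C,$$
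with $C$ independent of $\xi$. By Cauchy–Schwarz, $\mathbb P[E]\le p^{-2}$ for large $p$ if $\xi$ is small enough.

Under the true law, each $i\in\mathcal N_j$ has $R_i-\bar R=x_i+\tilde e_i$, where $x_i=\beta_j(1-\rho)+Z_i-\bar Z$. These variables satisfy $\sum_{i\in\mathcal N_j}x_i=\bar d(\beta_j+W_j)$. Since $d\to\infty$, the probability that some $|x_i|$ exceeds $M/2$ is at most $2de^{-cd^2/\sigma^2}\le2dp^{-cd}=o(1/p)$.

When all $|x_i|\le M/2$, we have $\pm(\psi(x_i+\tilde e_i)-x_i)\le u_i^\pm$. Outside $E$, summing over $\mathcal N_j$ gives $|t_j-\beta_j-W_j|\le\epsilon$. □

## D Proof of Theorem 2

In this appendix, constants depend only on $d,\theta,\alpha,r$.

If $\alpha<\alpha^*$, reveal $\mathbf X\beta$ to the decoder. It takes at most $\binom{n+kd}{kd}\le p^{k(d(\alpha-\theta)^++o(1))}$ values, while there are $p^{k(1-\theta+o(1))}$ supports. Hence $P_{\rm e}\to1$.

From now on let $\alpha>\alpha^*$. Put $z_i=Z_i/(\sigma\sqrt{2\log p})$ and $\tau=1/(2\sigma\sqrt{2\log p})$, so that $2\tau\to\sqrt r$. For $T\subseteq S$ and $F\subseteq S^c$ of equal size, let $w=\sum_{j\in F}\mathbf X_j-\sum_{j\in T}\mathbf X_j$. Exchanging $T$ for $F$ changes the log-likelihood by a positive multiple of
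$$G=\sum_i(w_iz_i-\tau w_i^2).$$

For $\lambda\in[0,\theta]$, write
$$x=\theta-\lambda,\qquad a=\alpha-\lambda,\qquad y_s=1-\lambda-(d-s)a.$$
The constraints (4) become $su^2\le x$ and $s(u^2+v^2)\le x+y_s$. We note that
$$x+y_0=-d(\alpha-\alpha^*)-(d-2)x\le-d(\alpha-\alpha^*)<0. \tag{16}$$

### D.1 Achievability

**Two uniform estimates.** Fix a small $\epsilon>0$, and take $\xi>0$ much smaller. To each $\ell\in[k]$ associate $\lambda=\min\{\theta,\log\ell/\log p\}$, so that $\ell=p^{\lambda+o(1)}$ uniformly.

We claim that w.h.p., for all $\ell$ and all $T'\subseteq S$, $F'\subseteq S^c$ of size at most $\ell$,
$$\sum_{i:\,c_i\ge1}\big(z_i^2+a(c_i-1)\big)\le x|T'|+(1-\lambda)|F'|+\epsilon\ell, \tag{17}$$
where $c_i$ counts the ones of $T'\cup F'$ in row $i$.

To prove this, place these ones sequentially. Each hits an occupied row with conditional probability at most $p^{-a+o(1)}$, and $\mathbb Ep^{(1-\xi)z_i^2}=\xi^{-1/2}$. So the left side $\Sigma$ of (17) satisfies $\mathbb Ep^{(1-\xi)\Sigma}\le p^{o(\ell)}$. The number of pairs of given sizes is at most $(k/\ell)^{|T'|}(p/\ell)^{|F'|}e^{2\ell}$. Markov's inequality bounds the failure probability at $\ell$ by $p^{-\epsilon\ell/2}$, and these bounds sum to $o(1)$.

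Markov's inequality also gives $\sum_ip^{(1-\xi)z_i^2}\le np^\xi$ w.h.p. On this event $\max_i|z_i|\le C$, and for each $\ell$ at most $\epsilon\ell$ rows have $z_i^2>a+\epsilon$.

Assume both events, and fix $T,F$ of size $\ell\ge1$. We show that $G<0$.

**Reduction to column statistics.** In each row, pair as many ones of $T$ as possible with ones of $F$, and call the remaining $|w_i|$ ones *free*. Let $\hat z_i=\min\{|z_i|,\sqrt a\}$. For a column $j$, let $s_j$ count its free ones, and let $e_j$ be the sum of $\hat z_i^2$ over them. The $s_j$ have the same average $\bar s$ on $T$ and on $F$.

A row with $z_i^2\le a+\epsilon$ contributes at most $|w_i|(\hat z_i+\sqrt\epsilon-\tau)$ to $G$. Any other row contributes at most $C-\tau|w_i|$. By Cauchy–Schwarz,
$$G\le\sum_{j\in T\cup F}\sqrt{s_je_j}-2\tau\ell\bar s+C\sqrt\epsilon\,\ell. \tag{18}$$

Applying (17) to $T'=\{j\in T:e_j>x\}$ and $F'=\emptyset$ gives
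$$\sum_{j\in T}(e_j-x)^+\le\epsilon\ell. \tag{19}$$

Next take $T'=T$ and any $F'\subseteq F$. Among the ones of $T\cup F'$, charge $\hat z_i^2$ to each free one, $a$ to each paired one of $F'$, and zero to each paired one of $T$. Every charge is at most $a$, and every occupied row has a charge that is at most $z_i^2$. The total charge is thus at most the left side of (17), which gives
$$\sum_{j\in F'}(e_j-y_{s_j})\le\sum_{j\in T}(x-e_j)+\epsilon\ell. \tag{20}$$
With $F'=F$, (16) and (20) yield $a\bar s\ge d(\alpha-\alpha^*)-\epsilon$. Hence $\bar s\ge c$.

**A dual bound.** Put $h=\sqrt{r^*}/2>0$. For real $s\in[0,d]$, define
$$A(s)=\max_{0\le t\le x}\Big\{\sqrt{st}+\frac{x-t}{2h}\Big\},\qquad B(s)=\max_{t\ge0}\Big\{\sqrt{st}-\frac{(t-y_s)^+}{2h}\Big\}.$$
Both are concave, being partial maxima of jointly concave functions. We claim that
$$A(s)+B(s)\le2hs\qquad(s=0,1,\dots,d). \tag{21}$$

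The inequality $\sqrt{st}\le sh/2+t/(2h)$ gives $A(s)+B(s)\le sh+(x+y_s)/(2h)$. This proves (21) when $x+y_s\le2sh^2$, which includes $s=0$ by (16).

If $x+y_s>2sh^2$, then $x\le sh^2$, since otherwise some $u=v>h$ would satisfy (4). Hence $y_s>sh^2$, and the two maxima are attained at $t=x$ and $t=y_s$. Their sum is $s(u+v)$ for the feasible point $(u,v)=(\sqrt{x/s},\sqrt{y_s/s})$. This proves (21).

Now replace $e_j$ by $\min\{e_j,x\}$ for $j\in T$. By (19), this changes the sum in (18) by at most $\ell\sqrt{d\epsilon}$, and it preserves (20). Using (20) with $F'=\{j\in F:e_j>y_{s_j}\}$, we obtain
$$\sum_{j\in T\cup F}\sqrt{s_je_j}\le\sum_{j\in T}A(s_j)+\sum_{j\in F}B(s_j)+C\sqrt\epsilon\,\ell\le2h\ell\bar s+C\sqrt\epsilon\,\ell.$$
The last step applies Jensen's inequality to the piecewise linear interpolants of $A$ and $B$ at the integers, followed by (21).

Thus $G\le\ell\,(C\sqrt\epsilon-2(\tau-h)\bar s)$. If $r>r^*$, this is negative for small $\epsilon$ and large $p$.

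### D.2 Converse

Let $r<r^*$. Maximum likelihood is optimal, so it suffices to find w.h.p. an exchange with $G>0$.

**Choice of parameters.** Take a maximizer in (4), and put $m=d-s$. The coefficient of $\lambda$ on the right of the second constraint is $m-2$. If $m\le1$ we may therefore take $\lambda=0$. If $m=0$, the maximizer is $(u,v)=(\sqrt{\theta/d},\sqrt{1/d})$.

Shrink $(u,v)$ by a factor slightly below one, keeping $u+v>\sqrt r$. The second constraint is now strict, and $\mu:=\theta-su^2>0$. If $m\ge2$, increase $\lambda$ to $\mu$, which preserves both constraints.

Set $\kappa=1-m(\alpha-\mu)-sv^2$. These choices give $\kappa>0$ when $m\le1$, and $\kappa>\mu$ when $m\ge2$. By (16) we have $x+y_s<sa$, so also $v^2<\alpha-\lambda$.

**Weak and useful columns.** Since $kd^2/n\to0$, w.h.p. at least half of the true columns share no row with another true column. Call such a column *weak* if $z_i\le-u$ in its first $s$ rows. By binomial concentration, the set $T_0$ of weak columns has size $\ell=p^{\mu+o(1)}$ w.h.p.

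Let $V$ consist of the other $m\ell$ rows of the weak columns. Let $H$ consist of the rows that meet no true column and have $z_i\ge v$. W.h.p. $|H|=p^{\alpha-v^2+o(1)}$ and $\max_i|z_i|\le C$.

Split the false columns into two fixed halves. Call a column in the first half *useful* if it has $m$ ones in $V$ and $s$ ones in $H$. False columns are independent of $V$ and $H$, so w.h.p. there are $p^{\kappa+o(1)}$ useful columns. Given their indices, they are independent and uniform among such patterns.

**The exchange for $m\le1$.** Take one useful column. Exchange it for the weak column that it meets, or for any weak column if $m=0$. Then $G\ge s(u+v-2\tau)>0$ for large $p$.

**The exchange for $m\ge2$.** Fix a small $\xi>0$. Scan the useful columns, keeping each one that is disjoint from those already kept. Here $|H|/\ell\to\infty$. While fewer than $(1-\xi)\ell$ columns have been kept, at least a fraction $\xi$ of $V$ and almost all of $H$ are unused. The next column is then kept with probability bounded away from zero. Since $\kappa>\mu$, w.h.p. we reach $\lceil(1-\xi)\ell\rceil$ columns, and we stop there.

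Complete these to a set $F$ of size $\ell$, using columns from the second half that are disjoint from the true columns and from all columns already chosen. This succeeds w.h.p., because only $O(k)=o(n)$ rows are forbidden.

For the exchange of $T_0$ with $F$, we have $w\in\{0,\pm1\}^n$. The first $s$ rows of each weak column contribute at least $u-\tau$ each. The rows of the kept useful columns in $H$ contribute at least $v-\tau$ each. At most $2d\xi\ell$ other rows have $w_i\ne0$, and each contributes at least $-C$. Hence
$$G\ge\ell\big(s(u+v-2\tau)-C\xi\big)>0$$
for small $\xi$ and large $p$. □
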